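# Listing Repairs in Almost Output-Linear Time under Ternary Equality and Acyclic Self-Join-Free Denial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent answers to a query can be obtained by generating all repairs of an inconsistent database and intersecting the answers they give. For binary denial constraints, the $N$ repairs can be generated in time $N$ times a polynomial in the size of the database. For denial constraints with $k$ atoms, the classical methods replace the factor $N$ by $N^{k-1}$. We reduce it to $N^{1+\varepsilon}$, for every $\varepsilon>0$, for any fixed combination of three kinds of denial constraints: binary constraints with polynomial-time built-ins, ternary constraints whose only built-in is equality, and acyclic self-join-free constraints of any length with disequalities. The algorithm is deterministic and incremental. The degree of its polynomial factor depends on $\varepsilon$ and on the constraints. As a special case, it lists the maximal triangle-free subgraphs of a graph. Under the Strong Exponential Time Hypothesis, the resulting bound for consistent query answering has the optimal exponent of $N$, and it fails for ternary constraints with arithmetic.

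## 1 Introduction

A database that violates its integrity constraints (ICs) usually still holds much reliable information. Arenas, Bertossi and Chomicki (1999) made this precise by means of *repairs*, the consistent instances that differ minimally from the given one. An answer to a query is *consistent* when every repair returns it.

The same authors later specified the repairs as the answer sets of a logic program (Arenas *et al.*, 2002). Their procedure for arbitrary first-order queries computes all answer sets and intersects the results. They also proposed using the repairs themselves for conflict resolution. Their analysis concerns binary ICs, and larger constraints are treated through examples.

The number $N$ of repairs can be exponential, so the important question about this procedure is how its cost depends on $N$. For binary denial constraints the dependence is linear, because the repairs are the maximal independent sets of a graph (Tsukiyama *et al.*, 1977). For constraints with $k$ atoms they are the maximal independent sets of a hypergraph of rank $k$. The best general bound known to us is then $N^{k-1}$ times a polynomial, which comes from the recursion of Lawler *et al.* (1980) and Eiter *et al.* (2003). Already for three atoms, this recursion may do work for every *pair* of repairs.

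Recent conditional lower bounds limit what can be done for arbitrary hypergraphs (Kobayashi *et al.*, 2026; Mary, 2026). However, a fixed set of ICs does not in general produce arbitrary hypergraphs. Every tuple involved in a violation can itself be deleted, and tuples have few values through which to interact. We show that these properties can be exploited.

The results are the following:

1. Fix a set of binary denial constraints, ternary denial constraints over equality, and acyclic self-join-free denial constraints with disequalities. Then the first $m$ repairs can be produced in time $m^{1+\varepsilon}$ times a polynomial (Theorem 1). This is the main result.
2. Its main tool is an algorithm that recovers sets from approximate supersets hidden in a long list, in time almost linear in the length of the list (Proposition 1).
3. For these ICs, consistent answers to fixed safe-range first-order queries cost $N^{1+\varepsilon}$ times a polynomial. Under the Strong Exponential Time Hypothesis (SETH), the exponent cannot be lowered below 1, and it rises to 2 when ternary constraints may use arithmetic (Corollary 2 and Proposition 3).
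4. Full inclusion dependencies can be added to the binary and ternary constraints. For arbitrary equality denial constraints with $k\ge 3$ atoms, we obtain the exponent $k-2+\varepsilon$ (Theorems 2 and 3).

We do not obtain polynomial delay, and the almost linear bound does not cover all denial constraints.

Section 2 defines the classes of constraints. Section 3 presents the recovery algorithm, and Section 4 explains its use on an example. Section 5 contains the main theorem. Section 6 applies it to query answering, and Section 7 gives the extensions. Section 8 discusses open problems and related work. Proofs are in the Appendix.

## 2 Repairs and Denial Constraints

The schema and the set $IC$ of constraints are fixed, and the domain is infinite. An *instance* $r$ is a finite set of facts, and $\|r\|$ is the length of its encoding. We write $val(f)$ for the set of values in a fact $f$. Logarithms are to base 2.

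A *denial constraint* is a sentence
$$\neg\exists \bar x\,(A_1\wedge\dots\wedge A_l\wedge\varphi).$$
Here the $A_i$ are database atoms, and $\varphi$ is a built-in condition on their variables that can be evaluated in polynomial time. If a valuation $\nu$ satisfies $\varphi$, the set $\{\nu(A_1),\dots,\nu(A_l)\}$ is a *violation*. A set of facts is *consistent* if it contains no violation.

A *repair* of $r$ is an instance that satisfies $IC$ and whose symmetric difference with $r$ is minimal under inclusion. For denial constraints, the repairs are the maximal consistent subsets of $r$. Their number is always denoted by $N$.

**Definition 1.** A finite set of denial constraints is *admissible* if each member belongs to one of the following classes.

- **(B)** It has at most two atoms, and $\varphi$ is arbitrary.
- **(T)** It has at most three atoms, and $\varphi$ is a Boolean combination of equalities between variables and constants.
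- **(A)** No relation occurs twice in it, $\varphi$ is a conjunction of disequalities between variables and constants, and the atoms have a *join tree*. This is a tree on the atoms in which the atoms containing any given variable form a subtree. □

We assign each constraint to one class, and speak accordingly of B-, T- and A-violations. Different constraints may share relations.

**Example 1.** Functional dependencies and range constraints are in class (B). So is
$$\neg\exists\,(\mathit{Tax}(x,s,t)\wedge \mathit{Tax}(x',s',t')\wedge s<s'\wedge t>t').$$
Class (T) contains the rule that nobody has three different offices. It also contains the cyclic constraint
$$\neg\exists\,(E(x,y)\wedge E(y,z)\wedge E(z,x)).$$
Class (A) contains
$$\neg\exists\,(\mathit{Emp}(e,d)\wedge \mathit{Dept}(d,c)\wedge \mathit{Works}(e,p)\wedge \mathit{Proj}(p,c')\wedge c\ne c'). \qquad\Box$$

We will also need repairs in which certain facts have to be kept.

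**Definition 2.** Let $V,P\subseteq r$ be disjoint. Then $Rep(V,P)$ is the family of maximal sets $X\subseteq V$ such that $X\cup P$ is consistent. A set $Y$ *blocks* a fact $u\notin Y$ if some violation contains $u$ and is contained in $Y\cup\{u\}$. □

Thus $Rep(r,\emptyset)$ is the set of repairs, and $Rep(V,P)$ is empty when $P$ is inconsistent. We abbreviate $P\cup\{f\}$ and $P\setminus\{f\}$ by $P+f$ and $P-f$.

## 3 Recovering Sets from Approximate Supersets

This section does not involve databases. Let $V=\{u_1,\dots,u_n\}$, with $n\geq 1$. Each element carries a set of at most $c$ *labels*.

**Definition 3.** Let $\mathcal L$ be a list of subsets of $V$. A set $J\subseteq V$ is *$(c,t,L)$-covered* by $\mathcal L$ if there are $Z_1,\dots,Z_t\in\mathcal L$ and sets of labels $G_1,\dots,G_t$ such that:

1. $J\subseteq Z_j$ for all $j$;
2. every element of $Z_j\setminus J$ has a label in $G_j$;
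3. $|G_j|\le cL$ for all $j$;
4. every label belongs to $G_j$ for at most $c$ indices $j$. □

So each $Z_j$ may contain many wrong elements, but few labels account for them, and different $Z_j$ are wrong in different places. The algorithm is told neither the sets $G_j$ nor which members of $\mathcal L$ belong together. Even comparing all pairs of members would be too slow.

**Proposition 1.** For every integer $c\ge1$ and rational $\varepsilon\in(0,1]$ there are constants $t_0$ and $L_0$ with the following property. Given an integer $L\ge L_0$ and a list $\mathcal L$ of at most $2^L$ sets, one can compute, in time $2^{(1+\varepsilon)L}\,\mathrm{poly}(n,L)$, a list containing every set that is $(c,t,L)$-covered by $\mathcal L$ for some $t\ge t_0$. □

We describe the algorithm here. Its positive constants $\delta,\theta,\eta$ are fixed in the proof.

The algorithm explores a binary tree. A node of depth $i$ decides which of $u_1,\dots,u_i$ belong to the set being built. Each node holds *items*. An item consists of a set $Z\in\mathcal L$, a string of *advice bits* with a reading position, a partial marking of labels by 0 and 1, and a positive integer *mass*.

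The root has one item for each $Z\in\mathcal L$ and each string of length $c(c+1)L$ with at most $\delta L$ ones. Initially no label is marked, and every mass is
$$M=2n\,2^{\lceil \varepsilon L/2\rceil}.$$

Consider a node of total mass $W>0$, and let $u$ be the next element. We call $u$ *rare* at this node if the items with $u\in Z$ have total mass less than $\theta W$. Each item chooses three fractions $(y,o,a)$, for *in*, *out* and *abstain*:

- If $u\notin Z$, it chooses $(0,1,0)$.
- If $u\in Z$ and $u$ is not rare, it chooses $(1-\eta,0,\eta)$.
- If $u\in Z$ and $u$ is rare, it first checks whether some label of $u$ is marked 0. If none is, it marks the unmarked labels of $u$ with its next advice bits, reading 0 past the end of the string. It then chooses $(1,0,0)$ if all labels of $u$ are marked 1, and $(0,0,1)$ otherwise.

Let $Y$ and $O$ be the sums of the fractions $y$ and $o$, weighted by mass. Their sum is positive, since $O>0$ when $u$ is rare and $Y>0$ when it is not. Put
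$$p_1=\frac{Y}{Y+O},\qquad p_0=1-p_1.$$
The *shares* of an item are $q_1=y+ap_1$ and $q_0=o+ap_0$. Child 1 includes $u$, and child 0 excludes it. An item of mass $w$ is copied to child $b$ with mass $\lfloor wq_b\rfloor$. Items of mass zero and nodes without items are discarded. The output consists of the nodes of depth $n$.

The total mass on a level never increases, which bounds the running time. The proof shows that some mass reaches every covered set.

## 4 Listing Repairs: An Example

**Example 2.** Take the constraint
$$\neg\exists\,(\mathit{Open}(p)\wedge \mathit{Works}(p,e)\wedge \mathit{Leave}(e)).$$
The instance has $t\ge2$ open projects $p_1,\dots,p_t$ and $s$ employees on leave, and every employee works on every project. Let $P$ consist of the $\mathit{Open}$ facts, and let $V$ consist of the others.

For each set $S$ of employees, $Rep(V,P)$ has one member,
$$J_S=\{\mathit{Leave}(e): e\in S\}\cup\{\mathit{Works}(p_j,e): e\notin S,\ 1\le j\le t\}.$$
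If we release the fact $\mathit{Open}(p_j)$, then $J_S$ grows to
$$Z_j=J_S\cup\{\mathit{Works}(p_j,e):e\in S\}.$$

The classical method starts from $Z_j$, puts $\mathit{Open}(p_j)$ back, and resolves the new violations in all $2^{|S|}$ ways. In total it examines $3^s$ candidates to find $2^s$ sets.

We use $Z_1,\dots,Z_t$ together instead. Every wrong fact in $Z_j$ has the form $\mathit{Works}(p_j,*)$, and this form is different for each $j$. With such forms as labels, $J_S$ is covered in the sense of Definition 3. □

In this example the relevant labels are easy to see. In general there are more of them, and they depend on the unknown repair. The next section shows that there are only logarithmically many, because a larger number would force the existence of many repairs.

## 5 Listing Repairs for Admissible Constraints

Let $IC$ be admissible. Let $a\ge1$ bound the arities of the relations, and let $k\ge3$ bound the number of atoms in a constraint. Let $C$ be the set of constants in the constraints of classes (T) and (A). Any permutation of the domain that fixes $C$ pointwise maps T-violations to T-violations.

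### 5.1 Relative repairs

Write $r=\{f_1,\dots,f_n\}$ and $V_i=\{f_1,\dots,f_i\}$.

**Lemma 1.**

(a) Distinct members of $Rep(V,P)$ can be extended, each in polynomial time, to distinct repairs of $r$.

(b) For $i\ge1$ and $P\subseteq r\setminus V_i$, the family $Rep(V_i,P)$ consists of

- the sets $X+f_i$ with $X\in Rep(V_{i-1},P+f_i)$, and
- the sets $X\in Rep(V_{i-1},P)$ such that $X\cup P$ blocks $f_i$. □

Used alone, the recurrence in (b) lets $P$ grow without bound. We need a second rule that makes $P$ smaller once it has reached a certain constant size.

### 5.2 Releasing a fact

Choose domain values $*_1,\dots,*_a$ that occur neither in $r$ nor in $C$. We call them *placeholders*.

**Definition 4.** For a fact $u$ and a set $A$ of values, the *pattern* $u[A]$ is obtained by replacing the distinct values of $u$ outside $A\cup C$ by $*_1,*_2,\dots$, in order of first occurrence. The *labels* of $u$ are its at most $2^a$ patterns. □

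**Definition 5.** Distinct facts $v_1,\dots,v_t$ form a *sunflower* if there is a set $K$ such that $v_1[K]=\dots=v_t[K]$ and the *petals* $val(v_j)\setminus(K\cup C)$ are pairwise disjoint. □

**Lemma 2.** For every $t$ there is an $h$ such that any $h$ facts of $r$ include a sunflower of size $t$. □

For the rest of this subsection we make the following assumption.

> **(∗)** The sets $V,P\subseteq r$ are disjoint and $P$ is consistent. The set $P$ contains a sunflower $v_1,\dots,v_t$ with $t\ge 2a+2$. The integer $L$ satisfies $L\ge|P|\ge2k$, and $|Rep(V,P-p)|\le2^L$ for every $p\in P$.

The next lemma says that few facts of a repair are needed to block the facts that become available when $v_j$ is released, apart from those that mention its petal.

**Lemma 3.** Assume (∗). Let $J\in Rep(V,P)$ and $J\subseteq Z\in Rep(V,P-v_j)$. Let $U\subseteq Z\setminus J$ consist of facts of a single relation, none of which contains a value from the petal of $v_j$. Then there is $X\subseteq J$ with $|X|\le(4k+2)L$ such that $X\cup P$ blocks every fact of $U$. □

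To handle disequalities we use a standard fact about representative families, in the style of Monien (1985).

**Lemma 4.** Let $\psi(\bar y,\bar z)$ be a conjunction of $q$ disequalities, each between a variable of $\bar y$ and a variable of $\bar z$. Let $\mathcal F$ be a finite family whose members assign values to $\bar y$. There is a subfamily $\mathcal F'$ of at most $(q+1)^q$ members such that, for every $\bar b$, if some member of $\mathcal F$ satisfies $\psi(\bar y,\bar b)$, then so does some member of $\mathcal F'$. □

**Proposition 2.** There is a constant $c\geq 2^a$, depending only on the schema and on $IC$, with the following property. Assume (∗), and put
$$V^\circ=\{u\in V: P+u\text{ is consistent}\},$$
$$\mathcal L=\{Z\cap V^\circ: Z\in Rep(V,P-v_j),\ 1\le j\le t\}.$$
Then every member of $Rep(V,P)$ is $(c,t,L)$-covered by $\mathcal L$. □

It is essential that $c$ does not depend on $t$. This allows us to choose $t$ afterwards, as Proposition 1 requires.

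### 5.3 The listing algorithm

We compute $Rep(V_i,P)$ for all $i$ and all $P\subseteq r\setminus V_i$ of size at most a constant $h$. When $|P|<h$ we use Lemma 1(b). When $|P|=h$ we find a sunflower in $P$ and apply Propositions 1 and 2.

**Theorem 1.** Let $IC$ be a fixed admissible set of denial constraints, and let $\varepsilon>0$. There are a constant $d$ and a deterministic algorithm that lists the repairs of any instance $r$ without repetition. For each $m\le N$, it outputs the first $m$ repairs within time $O(m^{1+\varepsilon}\|r\|^d)$. It halts within time $O(N^{1+\varepsilon}\|r\|^d)$. □

If each edge of a simple graph is stored as one fact, triangle-freeness is expressed by constraints of class (T), one for each orientation of a triangle.

**Corollary 1.** For every fixed $\varepsilon>0$, the $N$ maximal triangle-free edge sets of an $n$-vertex graph can be listed in time $N^{1+\varepsilon}n^{O(1)}$. □

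## 6 Evaluating $\mathcal K$-queries

Arenas *et al.* (2002) write $\mathcal K Q$ for the query that asks for the consistent answers to $Q$. It is evaluated by running $Q$ on each repair and intersecting the results.

**Corollary 2.** Fix an admissible $IC$, a safe-range first-order query $Q$, and $\varepsilon>0$. Then $\mathcal KQ$ can be evaluated in time $N^{1+\varepsilon}\|r\|^{O(1)}$. □

The next result shows the limits of this bound. We use a consequence of SETH (Impagliazzo and Paturi, 2001): for no $\gamma>0$ can satisfiability of CNF formulas with $v$ variables be decided in time $2^{(1-\gamma)v}$ times a polynomial in the size of the formula.

**Proposition 3.** Assume SETH.

(a) There are a key constraint and a safe-range first-order sentence $Q$ such that $\mathcal KQ$ cannot be evaluated in time $N^{1-\gamma}\|r\|^{O(1)}$ for any $\gamma>0$.

(b) There are a set of denial constraints with at most three atoms and integer arithmetic, and a safe-range first-order sentence $Q$, such that $\mathcal KQ$ cannot be evaluated in time $N^{2-\gamma}\|r\|^{O(1)}$ for any $\gamma>0$. □

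Part (b) matches the classical quadratic upper bound. In particular, under SETH the restriction on built-ins in class (T) cannot simply be removed.

## 7 Extensions

### 7.1 Inclusion dependencies

A *full inclusion dependency* is a sentence $\forall\bar x\,(A\rightarrow B)$, where $A$ and $B$ are atoms and every variable of $B$ occurs in $A$. With such constraints, repairs may insert facts as well as delete them.

**Theorem 2.** The conclusion of Theorem 1 also holds for every fixed set consisting of full inclusion dependencies and denial constraints of classes (B) and (T). □

### 7.2 Other denial constraints

For longer constraints with cycles or self-joins, Theorem 1 can serve as the base case of the classical recursion.

**Theorem 3.** Let $k\ge3$ and $\varepsilon>0$. Fix a set of denial constraints with at most $k$ atoms whose built-in conditions are Boolean combinations of equalities. Then the repairs can be listed in total time $N^{k-2+\varepsilon}\|r\|^{O(1)}$. □

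## 8 Conclusions

For admissible constraints, generating all repairs costs little more, as a function of their number, than writing them down. The result is asymptotic. Our exponent $d$ grows at least exponentially with $1/\varepsilon$, and the algorithm stores the lists it builds.

Several questions remain open:

- Is polynomial delay possible for admissible constraints, or even for triangle-freeness alone?
- Does Theorem 1 hold for all denial constraints over equality? Our proof can fail in two places. A violation may contain several of the facts considered in Lemma 3, and the label used in Proposition 2 may need values from several facts of $X$.
- Can order comparisons be allowed in class (T)?

The closest earlier work is on hypergraphs of bounded rank. Chomicki and Marcinkowski (2005) represent repairs as maximal independent sets of a conflict hypergraph. Staworko and Chomicki (2010) add absent facts to that hypergraph, a device we use in Theorem 2. For bounded rank, output-polynomial listing was shown by Eiter and Gottlob (1995) and Boros *et al.* (1998). The factor $N^{k-1}$ quoted above follows by iterating Lemma 3.2 and Theorem 3.4 of the arXiv version of Eiter *et al.* (2003), whose scheme builds on Lawler *et al.* (1980). Schirneck (2026) studies how the exponent depends on the rank. Polynomial delay is known for maximal models of 2-CNF formulas (Kavvadias *et al.*, 2000). Enumeration of repairs under functional dependencies is studied by Livshits and Kimelfeld (2017).

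Kobayashi *et al.* (2026) rule out output-polynomial listing for general hypergraphs under the Exponential Time Hypothesis, and Mary (2026) gives lower bounds for bounded rank. Proposition 3(b) is a statement of the same kind. We include its direct proof to delimit Theorem 1, and do not claim the phenomenon as new.

Some ingredients of the algorithm also have earlier sources. That a solution is determined by a bounded number of other solutions underlies the conformality criterion of Berge and Duchet (see Berge, 1989). The treatment of abstaining items in Section 3 is the "specialists" rule of Freund *et al.* (1997). An exponent that approaches 1 as the number of lists grows is familiar from Loomis–Whitney joins (Ngo *et al.*, 2018). In both of those settings, the positions where a source gives no information are known. Here the unreliable positions are unknown, and Proposition 2 supplies the structure that lets Proposition 1 cope with them.

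## Appendix: Proofs

*Proof of Proposition 1*

Choose a rational $\delta\in(0,1]$ with $\delta\log(e\,c(c+1)/\delta)\le\varepsilon/2$. Put
$$\theta=2^{-\lceil 6c/\delta\rceil},\qquad \eta=\frac{\varepsilon}{12},\qquad \Gamma=1+\frac{2\log(1/\eta)}{\theta},\qquad L_0=\lceil2c/\delta\rceil .$$
Take an integer $t_0>c^2+12\Gamma c^2/\varepsilon$.

(I) *Running time.* There are at most $(e\,c(c+1)/\delta)^{\delta L}\le2^{\varepsilon L/2}$ advice strings. So the mass of the root satisfies
$$W_0\le 2^{L+\varepsilon L/2}M=O(n2^{(1+\varepsilon)L}). \tag{1}$$
At a node of mass $W$, summing over its items gives
$$\sum wq_1=Y+p_1(W-Y-O)=p_1W,\qquad \sum wq_0=p_0W. \tag{2}$$
Hence each level has mass at most $W_0$, and therefore at most $W_0$ items. All arithmetic is on numbers with $O(L+\log n)$ bits. This proves the time bound.

We record two bounds on $p_1$. If $u$ is not rare, then
$$p_1\ge Y/W\ge(1-\eta)\theta\ge\theta/2. \tag{3}$$
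If $u$ is rare, let $\alpha<\theta W$ be the mass of the items with $u\in Z$. Then $Y\le\alpha$ and $O=W-\alpha$, so
$$p_1\le\alpha/W<\theta. \tag{4}$$

(II) *The path of a covered set.* Let $J$ be covered by means of $Z_1,\dots,Z_t$ and $G_1,\dots,G_t$, with $t\ge t_0$. Let $E_j$ be the set of elements that have a label in $G_j$. Then $Z_j\setminus J\subseteq E_j$, and each element belongs to $E_j$ for at most $c^2$ indices $j$.

Follow the path that spells out $J$. Let $b_i=1$ if $u_i\in J$, and $b_i=0$ otherwise. If the node of depth $i-1$ on this path has items, put $\ell_i=-\log p_{b_i}$, computed at that node.

Let $s\le n$ be the largest integer such that all nodes of depth less than $s$ on the path have items and
$$\ell_1+\dots+\ell_s\le3L.$$
The value $s=0$ satisfies these conditions. We show that the node of depth $s$ has items, and then that $s=n$.

(III) *The correct advice.* Let $T$ consist of the elements $u_i\in J$, $i\le s$, that are rare at their nodes. If $s<n$ and $u_{s+1}\in J$, add $u_{s+1}$ to $T$. By (4) and the choice of the constants,
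$$|T|\le\frac{3L}{\log(1/\theta)}+1\le\frac{\delta L}{c}.$$

Fix $j$, and let $H_j$ be the set of labels of elements of $T\setminus E_j$. It is disjoint from $G_j$. Run the marking rule for $Z_j$ along the first $s$ steps of the path. If $s<n$, run it also on $u_{s+1}$, as if that element were rare. Supply the bit 1 exactly for the labels in $H_j$.

Each label is marked at most once, so at most $c|T|\le\delta L$ ones are supplied. To bound the number of bits, consider an element $u\in Z_j$ for which bits are read.

- If $u\in E_j$, it has a label in $G_j$. That label cannot be marked 1, and it was not yet marked 0, so it is newly marked 0. This happens at most $|G_j|\le cL$ times.
- If $u\notin E_j$, then $u\in J$ and hence $u\in T$. This happens at most $L$ times.

So at most $c(c+1)L$ bits are read. Padded with zeros, they form one of the advice strings at the root. We call the corresponding item, with set $Z_j$, *item $j$*. This definition is not circular, because the algorithm runs all advice strings and its execution does not depend on $J$.

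For a rare $u\in Z_j$ in these steps, item $j$ chooses $(1,0,0)$ if $u\notin E_j$, and it abstains if $u\in E_j$.

(IV) *Many correct items survive.* For $i\le s$, define the *cost* of item $j$ at step $i$ as $-\log q_{b_i}$. There are five cases.

- If $u_i\notin Z_j$, then $u_i\notin J$, and the cost is 0.
- If $u_i\in Z_j\setminus E_j$ is rare, then $u_i\in J$, and the cost is 0.
- If $u_i\in Z_j\cap E_j$ is rare, the item abstains, and the cost is $\ell_i$.
- If $u_i\in J$ is not rare, then $q_1=1-\eta+\eta p_1\ge p_1^{\eta}$, by the weighted inequality of arithmetic and geometric means. The cost is at most $\eta\ell_i$.
- If $u_i\in Z_j\setminus J$ is not rare, then $u_i\in E_j$, and the cost is $\ell_i+\log(1/\eta)$. By (3), $\ell_i=-\log(1-p_1)\ge\theta/2$. So the cost is at most $\Gamma\ell_i$.

The total cost of item $j$ is therefore at most
$$\frac{\varepsilon L}{4}+\Gamma\sum_{i\le s,\ u_i\in E_j}\ell_i .$$
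Summed over $j$, the second term is at most $3\Gamma c^2L$. It exceeds $\varepsilon L/4$ for at most $12\Gamma c^2/\varepsilon$ indices. Hence, for more than $c^2$ indices $j$, item $j$ has total cost at most $\varepsilon L/2$.

Each rounding loses less than one unit of mass, and all shares are at most 1. So each of these items has, at every depth up to $s$, mass at least
$$M2^{-\varepsilon L/2}-n\ \ge\ \tfrac12M2^{-\varepsilon L/2}>0. \tag{5}$$
In particular, the node of depth $s$ has items.

(V) *The path reaches depth $n$.* Suppose that $s<n$. Among the indices found in (IV), choose $j$ with $u_{s+1}\notin E_j$. Then $Z_j$ and $J$ agree on $u_{s+1}$, and item $j$ gives the correct child a share of at least $1-\eta\ge1/2$.

Let $W_s$ be the mass of the node of depth $s$. By (2) and (5),
$$W_0\,2^{-(\ell_1+\dots+\ell_{s+1})}\ \ge\ p_{b_{s+1}}W_s\ \ge\ \tfrac14M2^{-\varepsilon L/2}.$$
With (1), this gives $\ell_1+\dots+\ell_{s+1}\le L+\varepsilon L+2\le3L$, contradicting the maximality of $s$. So $s=n$, and $J$ is output. □

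*Proof of Lemma 1*

(a) Extend $X\cup P$ greedily to a maximal consistent subset of $r$. By the maximality of $X$, the intersection of this repair with $V$ is $X$.

(b) A set containing $f_i$ belongs to $Rep(V_i,P)$ exactly when its remaining part is maximal in $V_{i-1}$ relative to $P+f_i$. A set not containing $f_i$ belongs to $Rep(V_i,P)$ exactly when it is maximal in $V_{i-1}$ relative to $P$ and $f_i$ cannot be added. □

*Proof of Lemma 2*

Only boundedly many facts have a given set of values, and these sets have size at most $a$. The sunflower lemma of Erdős and Rado (1960) says that, for any $t'\ge 2$, every sufficiently large family of sets of size at most $a$ has $t'$ members whose pairwise intersections all equal one set $K$. Since $|K|\le a$, there are boundedly many patterns with values in $K$, $C$ and the placeholders. For $t'$ large enough, $t$ of the corresponding facts $v$ therefore have the same pattern $v[K]$. □

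*Proof of Lemma 3*

(I) *Every violation contained in $J\cup P\cup U$ contains $v_j$ and exactly one fact of $U$.*

It contains $v_j$ because $Z\cup(P-v_j)$ is consistent. It contains a fact of $U$ because $J\cup P$ is consistent. Suppose that it contains two, $u$ and $u'$. It then has at least three facts, two of them from the same relation. So it is a T-violation, and it equals $\{v_j,u,u'\}$.

Since $t\ge2a+2$, some $v_l$ with $l\ne j$ has a petal disjoint from $val(u)\cup val(u')$. Exchange the values in the petals of $v_j$ and $v_l$ that correspond to the same placeholders. This permutation fixes $C$, $u$ and $u'$, and maps $v_j$ to $v_l$. Hence $\{v_l,u,u'\}$ is a violation contained in $Z\cup(P-v_j)$, which is impossible.

(II) *A minimal blocking set.* By the maximality of $J$, the set $J\cup P$ blocks every fact of $U$. Let $X\subseteq J$ be minimal such that $X\cup P$ does so. For each $x\in X$, choose $u_x\in U$ that is not blocked by $(X-x)\cup P$. Choose also a violation $e_x\subseteq X\cup P\cup\{u_x\}$ containing $u_x$. Necessarily $x\in e_x$.

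Each $e_x$ has at most $k$ facts, and $|P|\ge2k$. So some $p\in P$ belongs to $e_x$ for at most half of the $x\in X$. Let $X_1=\{x\in X:p\notin e_x\}$. Join distinct $x,x'\in X_1$ by an edge when $x'\in e_x$ or $x\in e_{x'}$. This graph has at most $k|X_1|$ edges. By Turán's theorem, it has an independent set $X_0$ with
$$|X_0|\ge\frac{|X_1|}{2k+1}\ge\frac{|X|}{4k+2}.$$

(III) *Counting.* For $S\subseteq X_0$, put
$$Y_S=(X\setminus S)\cup\{u_x:x\in S\}.$$
The set $Y_S\cup P$ is consistent. Otherwise, by (I), it would contain a violation with exactly one fact $u_x$ of $U$, where $x\in S$. Then $(X-x)\cup P$ would block $u_x$. Hence $Y_S$ extends to a member of $Rep(V,P-p)$.

If $x\in S\setminus S'$, then $e_x\subseteq Y_S\cup Y_{S'}\cup(P-p)$. Indeed, $u_x\in Y_S$ and $x\in Y_{S'}$, while $e_x$ contains neither $p$ nor any other member of $X_0$. So different subsets of $X_0$ have different extensions. It follows that $2^{|X_0|}\le2^L$, and $|X|\le(4k+2)L$. □

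*Proof of Lemma 4*

Write the disequalities as $y_i\ne z_i$ for $1\le i\le q$, where variables may repeat. We build a tree whose nodes are partial functions $\beta$ from $\{1,\dots,q\}$ to values. The root is the empty function.

At a node $\beta$, select a member $\mu\in\mathcal F$, if there is one, with $\mu(y_i)\ne\beta(i)$ wherever $\beta$ is defined. In that case, for each $i$ where $\beta$ is undefined, create a child that extends $\beta$ by $i\mapsto\mu(y_i)$. The tree has at most $(q+1)^q$ nodes. Let $\mathcal F'$ consist of the selected members.

Suppose that some member of $\mathcal F$ satisfies $\psi(\bar y,\bar b)$. Walk down from the root, keeping $\beta(i)$ equal to the value of $z_i$ in $\bar b$ wherever it is defined. At each such node some $\mu$ was selected. If $\mu$ fails the $i$-th disequality, then $\beta(i)$ is undefined, and we move to the child for $i$. After at most $q$ moves, the selected member satisfies $\psi(\bar y,\bar b)$. □

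*Proof of Proposition 2*

Fix $J\in Rep(V,P)$. Here *bounded* means bounded in terms of the schema and $IC$ only.

(I) *A bounded set $rep(\pi)\subseteq J\cup P$ for each pattern $\pi$.* The construction has two parts, neither of which depends on $j$.

First, consider the pairs $(f,g)$ of facts of $J\cup P$ such that $\{\pi,f,g\}$ is a T-violation. Apply Lemma 4 to this family, with the condition that no value of $f$ or $g$ equals any of at most $a$ given values. Short tuples are padded with distinct dummy values. Put the facts of the selected pairs into $rep(\pi)$.

Second, fix a join tree for each constraint of class (A). Consider any subtree $\mathcal T$ obtained as one side of an edge of such a tree. Its *separator* is the set of variables that occur both inside and outside $\mathcal T$. For each assignment $\sigma$ of values of $\pi$ to the separator, consider the valuations of the variables of $\mathcal T$ that

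- extend $\sigma$,
- map the atoms of $\mathcal T$ into $J\cup P$, and
- satisfy the disequalities all of whose variables occur in $\mathcal T$.

Apply Lemma 4 to this family, with the disequalities between a variable that occurs in $\mathcal T$ and one that does not. Put the images of the atoms of $\mathcal T$ under the selected valuations into $rep(\pi)$.

There are boundedly many choices of constraint, subtree and $\sigma$. So $|rep(\pi)|$ is bounded.

(II) *The supersets.* For each $j$, extend $J$ to some $\hat Z_j\in Rep(V,P-v_j)$, and put $Z_j=\hat Z_j\cap V^\circ$. Then $J\subseteq Z_j\in\mathcal L$. Since $\hat Z_j\cup(P-v_j)$ is consistent, we have:
$$\text{for } u\in Z_j\setminus J,\ \text{every violation in } J\cup P\cup\{u\}\text{ contains } v_j. \tag{6}$$

Let $F_j$ consist of the facts of $Z_j\setminus J$ that contain no value from the petal of $v_j$. Apply Lemma 3 to each relation separately. This gives a set $X_j\subseteq J$ of size $O(L)$ such that $X_j\cup P$ blocks every fact of $F_j$.

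(III) *Each $u\in F_j$ has a label $\pi=u[A]$ such that $v_j\in rep(\pi)$, and $A\subseteq val(v_j)\cup val(x)$ for some $x\in X_j\cup P$.*

Take a violation in $X_j\cup P\cup\{u\}$. It contains $u$ and $v_j$. It is not a B-violation, because $u\in V^\circ$.

Suppose that it is a T-violation $\{u,v_j,x\}$. Put $A=val(u)\cap(val(v_j)\cup val(x))$ and $\pi=u[A]$. Call the values in $val(u)\setminus(A\cup C)$ *hidden*. Exchanging the hidden values with their placeholders fixes $v_j$ and $x$, so $\{\pi,v_j,x\}$ is a T-violation.

The pair $(v_j,x)$ avoids the hidden values. Hence so does some pair $(f,g)$ selected in (I). Exchanging back shows that $\{u,f,g\}$ is a violation. By (6), $v_j\in\{f,g\}\subseteq rep(\pi)$.

Suppose instead that it is an A-violation, with valuation $\nu$. There is a unique atom $A_u$ mapped to $u$, and a unique atom $A_v$ mapped to $v_j$. Let $A_x$ be the neighbor of $A_u$ on the path to $A_v$ in the join tree, and put $x=\nu(A_x)$. Let $\mathcal T$ be the side of the edge $A_uA_x$ that contains $A_v$.

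Every separator variable occurs in both $A_u$ and $A_x$. Let $\sigma$ be the restriction of $\nu$ to the separator, let $A$ be its image, and put $\pi=u[A]$. Then $A\subseteq val(x)$, and all values of $A$ occur in $\pi$.

The restriction of $\nu$ to $\mathcal T$ belongs to the family considered in (I). So some selected valuation $\mu$ also satisfies the disequalities against the values of $\nu$ outside $\mathcal T$. Replacing $\nu$ by $\mu$ on the variables of $\mathcal T$ gives another violation in $J\cup P\cup\{u\}$. By (6), it contains $v_j$. The only atom of that relation is $A_v$, so $v_j=\mu(A_v)\in rep(\pi)$.

(IV) *The labels.* Let $G_j$ contain one label given by (III) for each $u\in F_j$. For every other $u\in Z_j\setminus J$, choose a value $b$ of $u$ in the petal of $v_j$, and add $u[\{b\}]$ to $G_j$. Conditions 1 and 2 of Definition 3 now hold.

Each $x\in X_j\cup P$ accounts for boundedly many labels of the first kind. There are boundedly many labels of the second kind. Since $|P|\le L$, we get $|G_j|=O(L)$, with a constant independent of $t$.

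A pattern $\pi$ is a label of the first kind for at most $|rep(\pi)|$ indices $j$. It is of the second kind for at most one index, because the petals are disjoint. Conditions 3 and 4 follow for a sufficiently large bounded $c$. □

*Proof of Theorem 1*

We may assume that $\varepsilon\le1$ is rational. Take $c$ from Proposition 2, and then $t_0$ and $L_0$ from Proposition 1. Put $t=\max(t_0,2a+2)$, and take $h\ge2k$ from Lemma 2. Let $m_0=2^{\max(h,L_0)}$.

We first describe a *round* with budget $m\ge m_0$. For $i=0,\dots,n$, it computes $Rep(V_i,P)$ for all consistent $P\subseteq r\setminus V_i$ with $|P|\le h$, in order of increasing $|P|$. If a computed family has more than $m$ members, the round stops and returns $m+1$ distinct repairs, using Lemma 1(a). So whenever a family is being computed, all earlier families have at most $m$ members.

For $i=0$ the family is $\{\emptyset\}$. For $i\ge1$ and $|P|<h$, use Lemma 1(b).

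For $i\ge1$ and $|P|=h$, find a sunflower of size $t$ in $P$ by exhaustive search, and put $L=\lceil\log(tm)\rceil$. All families $Rep(V_i,P-p)$ have already been computed, so (∗) holds for $V=V_i$. The list $\mathcal L$ of Proposition 2 has at most $tm\le2^L$ members. By Propositions 1 and 2, we obtain a list containing $Rep(V_i,P)$ in time $m^{1+\varepsilon}\,\mathrm{poly}(\|r\|,\log m)$. Testing consistency and maximality removes its other members.

There are $O(n^{h+1})$ families. A round therefore takes time $m^{1+\varepsilon}\,\mathrm{poly}(\|r\|,\log m)$. It either returns more than $m$ repairs or finishes with $Rep(r,\emptyset)$.

Run rounds with budgets $m_0,2m_0,4m_0,\dots$ until one finishes. Keep the repairs already printed in a search tree, and print only new ones. The $q$-th repair appears at the latest in the first round with budget at least $q$. A round with budget at least $N$ always finishes, by Lemma 1(a). Since $N\le2^n$, all budgets satisfy $\log m=O(n)$. Summing the geometric series gives both time bounds. □

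*Proof of Proposition 3*

Let a CNF formula have $v$ variables and $m\geq 1$ nonempty clauses, numbered $1,\dots,m$. We may assume that $\gamma<1$. In both parts, an unconstrained relation $\mathit{Cl}$ stores the clause numbers.

(a) Store $\mathit{Val}(x,0)$ and $\mathit{Val}(x,1)$ for each variable $x$, with the first attribute as key. An unconstrained relation $\mathit{Lit}(j,x,b)$ records that setting $x$ to $b$ satisfies clause $j$. The $2^v$ repairs correspond to the truth assignments. The sentence
$$\exists j\,\bigl(\mathit{Cl}(j)\wedge\neg\exists x\,b\,(\mathit{Lit}(j,x,b)\wedge \mathit{Val}(x,b))\bigr)$$
holds in every repair exactly when the formula is unsatisfiable. The claim follows.

(b) We use integer facts $S(j,x,y,z,m)$. We call $j$ the *clause* of the fact, $x$ its *block*, and $(y,z)$ its *point*. Three denial constraints forbid the following:

1. two facts of one block with distinct points $(y,z)$ and $(y',z')$, such that no integer $j$ between 1 and the last attribute of the first fact satisfies $y+jz=y'+jz'$;
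2. two facts of one block with distinct points satisfying $y+jz=y'+jz'$, together with any fact whose clause is $j$;
3. three facts of one block whose points are not collinear.

The sentence $Q$ says that some number in $\mathit{Cl}$ is the clause of no $S$-fact.

Divide the variables into $g$ blocks of size at most $\lceil v/g\rceil$, where $g$ is a constant. Put $q=2^{\lceil v/(2g)\rceil}$. Encode the assignments of each block injectively as points of $\{0,\dots,q-1\}^2$. Include $S(j,x,y,z,m)$ whenever $(y,z)$ encodes an assignment of block $x$ that satisfies clause $j$. The instance has size $2^{v/g}\,\mathrm{poly}(m,v)$.

Suppose that every clause occurs in a repair. By constraints 1 and 2, each block then has at most one point, and these points give a satisfying assignment. Conversely, the facts that agree with a satisfying assignment are consistent and mention every clause. They extend to a repair that falsifies $Q$. So $\mathcal KQ$ holds exactly when the formula is unsatisfiable.

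Suppose that the formula is unsatisfiable, and take a repair. For each block $x$, there are a clause $j_x$ that does not occur in the repair and an integer $0\le c_x<(m+1)q$ such that all points of the block satisfy $y+j_xz=c_x$. If the block has two or more points, this follows from the three constraints. Otherwise, any missing clause can be used.

Now take all $S$-facts of the instance whose clause is not among $j_1,\dots,j_g$ and whose point lies on the line chosen for their block. Two distinct points on such a line determine $j_x$, so this set is consistent. It contains the $S$-facts of the repair, and by maximality it contains no others. Therefore
$$N\le N_0:=\bigl(m(m+1)q\bigr)^g=O(m^{2g}2^{v/2}).$$

Suppose that $\mathcal KQ$ could be evaluated in time $O(N^{2-\gamma}\|r\|^d)$. Run this algorithm for the time allowed when $N=N_0$. If it does not halt, the formula is satisfiable. If it halts, its answer decides satisfiability. For $g\ge4d/\gamma$, the total time is $2^{(1-\gamma/4)v}\,\mathrm{poly}(m,v)$, contrary to SETH. □

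*Proof of Theorem 2*

Let $cl(X)$ be the closure of $X$ under the inclusion dependencies. It is the union of the closures of the single facts of $X$. The closure of one fact uses only its values and the constants of $IC$, so it has bounded size.

Introduce a barred copy of each relation, and put
$$r^+=r\cup\{\bar g: g\in cl(r)\setminus r\}.$$
The fact $\bar g$ stands for the absence of $g$. Call $Y\subseteq r^+$ *good* if $cl(Y\cap r)$ satisfies the denial constraints and contains no $g$ with $\bar g\in Y$.

A set is good exactly when it contains none of the following:

- a pair $f,\bar g$ with $g\in cl(\{f\})$;
- at most two unbarred facts whose closure contains a B-violation;
- at most three unbarred facts whose closure contains a T-violation.

The first two conditions give constraints of class (B). The third is invariant under permutations that fix the constants of $IC$. For each triple of relations, it is therefore a Boolean combination of equalities, and it gives constraints of class (T). So Theorem 1 lists the maximal good sets.

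Every repair $r'$ equals $cl(r'\cap r)$, because this subset of $r'$ satisfies $IC$ and is at least as close to $r$. In particular, $r'\subseteq cl(r)$. For $s\subseteq cl(r)$, define
$$Ag(s)=(s\cap r)\cup\{\bar g\in r^+: g\notin s\}.$$
This is a bijection onto the subsets of $r^+$, computable in polynomial time in both directions. A larger $Ag(s)$ corresponds to a smaller symmetric difference between $s$ and $r$.

If $s$ satisfies $IC$, then $Ag(s)$ is good. If $Y$ is good, then $cl(Y\cap r)$ satisfies $IC$ and $Y\subseteq Ag(cl(Y\cap r))$. Hence $Ag$ maps the repairs bijectively onto the maximal good sets. □

*Proof of Theorem 3*

Call a pair $(V,P)$ *tight* if $P$ is consistent and every violation in $V\cup P$ contains $P$. We show, by downward induction on $|P|\le k-3$, that for tight pairs $Rep(V,P)$ can be computed in time $N^{k-2-|P|+\varepsilon}\|r\|^{O(1)}$. The pair $(r,\emptyset)$ is tight, so this suffices. By Lemma 1(a), all the families involved have at most $N$ members.

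If $|P|=k-3$, each violation has at most three facts outside $P$. The sets of facts that complete $P$ to a violation are described by constraints of class (T), with the values of $P$ as additional constants. Up to renaming those values, only finitely many sets of constraints arise. Theorem 1 applies.

If $|P|<k-3$, add the facts of $V$ one at a time. Suppose that $Rep(V',P)$ is known and that $f$ is the next fact. A member of $Rep(V'+f,P)$ that omits $f$ belongs to $Rep(V',P)$.

For a member $X$ that contains $f$, extend $X-f$ to some $Z\in Rep(V',P)$. Then $X-f\in Rep(Z,P+f)$. The pair $(Z,P+f)$ is tight, because $Z\cup P$ is consistent and $(V,P)$ is tight. So at most $N$ recursive calls per fact produce all candidates, and we keep the maximal consistent ones. □
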